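# Differentiability in two-stage stochastic nonlinear programs with dependent stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaňková proved that the objective function of a two-stage stochastic nonlinear program with Lipschitz data has partial derivatives. Her theorem requires a right-hand side with a density, independent stages, and an inner cost free of first-stage variables. We relax all three requirements.

We assume that the inner optimal value is Lipschitz, that the data are differentiable in the first-stage decision, and that the conditional inner costs form a totally bounded family in the Lipschitz seminorm. Under a tangency condition on the distribution, the objective function then has a concave directional derivative. It is Fréchet differentiable in the convex case, at interior local minima and, under compactness and continuity assumptions, whenever the inner solution is unique. The tangency condition is also necessary for this class of problems, provided that the cost may depend on enough of the first random element to determine the Jacobian of the right-hand side.

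We also give multiplier formulas, determine for how many additional random factors a density of the right-hand side alone suffices, and treat a class of convex Markov multistage programs.

**Keywords and phrases:** Two-stage stochastic programming, dependent random elements, directional derivative, Kuhn–Tucker vector, decomposability bundle.

**MSC:** 90C15, 90C31, 26B05

## 1 Introduction

In many applications of recourse models, the observation that fixes the second-stage constraints also changes the forecast of the second-stage costs. Observed demand, for instance, carries information about future prices. The same happens at every stage of a multistage program driven by a Markov chain.

Let $\xi^1,\xi^2$ be random vectors, with $\xi^1$ taking values in a Borel set $Z$. Let $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$. Let $h_0,f_0$ be real-valued functions and $h,f$ be $\mathbb R^l$-valued functions. The outer problem is to find

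$$\inf\{G(x):x\in X\},\qquad G(x)=E\,Q(x,\xi^1),\tag{1}$$

where

$$Q(x,z)=h_0(x,z)+\inf\{E[f_0(x,u,\xi^1,\xi^2)\mid\xi^1=z]:u\in K(h(x,z))\},\tag{2}$$

$$K(y)=\{u\in U:f(u)\le y\}.\tag{3}$$

The minimization in (2) is called the inner problem.

Kaňková [10, Theorem 5] showed that $G$ has partial derivatives at interior points of $X$. Besides Lipschitz and integrability conditions and the differentiability of $h_0,h$ in $x$, she assumed that

- $\xi^1$ and $\xi^2$ are independent,
- $f_0$ depends only on $(u,\xi^2)$,
- $h(x,\xi^1)$ has a density.

In the convex case she expressed the derivatives through Kuhn–Tucker vectors, using [9].

Our aim is to treat dependent stages and general costs, and to find the exact condition on the distribution. We work under assumptions A.1–A.3 of Section 3, which cover the setting of that theorem.

- Under a condition (T), the function $G$ has a concave directional derivative. It is differentiable in four cases, among them the convex case and Kaňková's (Theorem 1).
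- The derivative is given by multipliers in the convex case. The same is true without convexity under further regularity and a full-dimensional form of (T) (Theorem 2).
- If the cost may depend on all of $\xi^1$, then (T) is necessary for Theorem 1 (Theorem 3).
- Suppose that the conditional cost depends on $\xi^1$ through the right-hand side and $k$ further scalar factors. A density of the right-hand side suffices for all problems exactly when $k=0$, and for all convex problems exactly when $k\le1$ (Theorem 4 and Proposition 1).

In the linear case, the standard results assume a joint density [8], or a conditional density of the right-hand side given the other data [13, Section 2.1]. The latter condition fails whenever the costs determine the right-hand side. For sufficiently smooth data, one can combine generic linear independence of constraint gradients [14] with the sensitivity formula of [7]. Recent work treats $C^2$ costs over recourse sets not depending on $x$ [4], and definable data [5]. We assume no differentiability in $u$ and no definability.

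The closest analytical results are those of Alberti and Marchese [1] and of Arroyo-Rabasa, Aussedat and Bouchitté [2]. The first paper identifies the directions in which all Lipschitz functions are differentiable almost everywhere for a given measure. The second shows that these are the directions in which transport of the measure is differentiable in the Kantorovich norm. For a cost depending on $u$ only, Theorem 1 follows directly from [1], and Theorem 3 is close to [1, 2]. The contribution of this paper is the dependent case. Section 2 explains why these results do not apply to it directly.

**Remark 1** Several ideas are borrowed. Assumption A.3 is related to the equidifferentiability of Milgrom and Segal [11], whose choice set does not depend on the parameter. Lemma 5 is a version of the width functions used in [1], obtained by a duality argument of the kind used in [2, 6]. The convex example in Proposition 1 uses ideas of Whitney [16] and Assouad [3].

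## 2 Problem Analysis

Fix an interior point $x^0$ of $X$ and an open ball $N\subset X$ centred at $x^0$. Choose a Borel map $\eta:Z\to\mathbb R^k$, $k\ge0$, such that the conditional cost depends on $z$ only through the *state*

$$\zeta(z)=(h(x^0,z),\eta(z))\in\mathbb R^{l+k}.$$

That is, for a fixed version of the conditional expectation,

$$E[f_0(x,u,\xi^1,\xi^2)\mid\xi^1=z]=c(x,u,\zeta(z))\in\mathbb R .$$

The choice $\eta(z)=z$ is always possible. In the setting of [10, Theorem 5] we may take $k=0$, and $c$ depends on $u$ only.

Let $S=\zeta(Z)$ and let $\nu$ be the law of $\zeta(\xi^1)$. Points of $\mathbb R^l\times\mathbb R^k$ are written $s=(s_y,s_w)$. Put

$$\Phi(x,y,s)=\inf\{c(x,u,s):u\in K(y)\},\qquad\psi(s)=\Phi(x^0,s_y,s),$$

and let $U^*(s)$ be the set of minimizers for $\psi(s)$. Then

$$Q(x,z)=h_0(x,z)+\Phi(x,h(x,z),\zeta(z)).\tag{4}$$

At $x=x^0$, the last two arguments of $\Phi$ lie on the diagonal $\{y=s_y\}$, and a change of $x$ moves them off it. No theorem of Rademacher type applied to $\Phi$ controls this direction.

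Two examples show what can happen. In both, $\xi^2=\xi^1$ is uniform on $[0,1]$, $X=[-1,1]$, $h(x,z)=z+x$ and $h_0=2h$.

**Example 1** Let $U=[-3,3]$, $f(u)=u$ and $f_0=|u-\xi^2|-2u$. The constraint is active, so $G(x)=|x|$. Thus convexity, Lipschitz data and a density are not enough. Some regularity of the dependence is needed.

**Example 2** Let $U=[-3,3]\times[-1,1]$, $f(u)=u_1$ and $f_0=u_2(u_1-\xi^2)-2u_1$. Again the constraint is active, and $G(x)=-|x|$. Thus, without convexity, concave kinks occur even for polynomial data.

## 3 Auxiliary Assertions and Definitions

Let $\mathcal Y\subset\mathbb R^l$ contain $h(N\times Z)$. For $R\in\mathbb N$, let $\mathcal Y_R$ and $S_R$ be the intersections of $\mathcal Y$ and $S$ with the open balls of radius $R$ about the origin. Write $c_u=c(\cdot,u,\cdot)$, and let $[\,\cdot\,]_R$ denote the Lipschitz seminorm on $N\times S_R$. The basic assumptions are the following.

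**A.1** The functions $h_0,h$ are Borel in $z$. The functions $h_0,h,c$ are differentiable in $x$ at $x^0$. Moreover $E|Q(x^0,\xi^1)|<\infty$, and $Q(\cdot,z)$ is Lipschitz on $N$ with an integrable constant.

**A.2** $\Phi$ is finite on $N\times\mathcal Y\times S$. For each $R$ it is Lipschitz in $y\in\mathcal Y_R$, uniformly in $(x,s)\in N\times S_R$.

**A.3** For each $R$ there is a set $U^R\subset U$ such that

- a. replacing $K(y)$ by $K(y)\cap U^R$ does not change $\Phi$ on $N\times\mathcal Y_R\times S_R$;
- b. the functions $c_u$, $u\in U^R$, are Lipschitz on $N\times S_R$ and form a totally bounded set for $[\,\cdot\,]_R$.

Sufficient conditions for the Lipschitz requirements in A.1 and A.2 are given in [10, Lemmas 2 and 3, Theorem 2]. By A.2 and A.3, $\Phi$ is jointly Lipschitz on $N\times\mathcal Y_R\times S_R$. In particular, $Q(x,\cdot)$ is Borel. If $c$ depends on $u$ only, then A.3 holds with $U^R=U$.

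The next two assumptions are used only where stated.

**A.4** (convex case) $U$ is convex, $\mathcal Y$ is open and convex, the components of $f$ are convex, and $c(\cdot,\cdot,s)$ is convex on $N\times U$ for each $s$.

**A.5** (regular case) $U$ is closed, the sets $U^R$ are bounded, $\mathcal Y$ is open, $f$ is locally Lipschitz, and $c(x^0,\cdot,s)$ is continuous. For each $R$, $[c_{u'}-c_u]_R\to0$ as $u'\to u$ in $U$.

**Lemma 1** *Let the sets $U^R$ be bounded. Then A.3b and the last requirement of A.5 hold if $c$ is a finite sum of terms of the following types:*

1. *the restriction of a function on $\mathbb R^n\times\mathbb R^m\times\mathbb R^{l+k}$ whose gradient in $(x,s)$ is continuous in $(x,u,s)$;*
2. *$\int g(u,z^2)\,\kappa(dz^2|s)$, where the probability kernel $\kappa$ is Lipschitz in $s$ for the total variation norm, each $g(u,\cdot)$ is bounded and Borel, and $g$ is Lipschitz in $u$ uniformly in $z^2$;*
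3. *$Eg(u,As+\varepsilon)$, where $g$ is Lipschitz on the whole space, $A$ is a matrix, and $\varepsilon$ is integrable and has a density.*

**Proof.** It suffices to show that $u\mapsto c_u$ is uniformly continuous for $[\,\cdot\,]_R$ on bounded sets. For type 1 this follows from the uniform continuity of the gradient on compact sets. For type 2, if $L$ is the Lipschitz constant of $\kappa$, then $[c_u-c_{u'}]_R\le L\sup|g(u,\cdot)-g(u',\cdot)|$.

For type 3, let $p$ be the density. By Rademacher's theorem and dominated convergence, the gradient in $s$ is $A^{\top}\int\nabla_2g(u,e)\,p(e-As)\,de$. For $p\in C_c^\infty$ this expression is continuous in $(u,s)$, by integration by parts. Approximation of $p$ in $L^1$ gives uniform convergence, so type 3 is a case of type 1. □

Type 2 covers conditional densities on a compact set that are Lipschitz in the conditioning variable, as in [10, Theorem 4]. Type 3 covers autoregressive models.

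We use the *decomposability bundle* of $\nu$. This is a Borel map $s\mapsto V(s)$ into the linear subspaces of $\mathbb R^{l+k}$ with the following properties [1, Theorem 1.1, §1.5 and Theorem 5.10].

- **V.1** Every Lipschitz function on $\mathbb R^{l+k}$ is differentiable along $V(s)$ at $\nu$-almost every $s$.
- **V.2** There is a Lipschitz function which, at $\nu$-almost every $s$, has no derivative in any direction outside $V(s)$.
- **V.3** If a finite vector measure $\mathbf m$ has a finite measure as its distributional divergence, then the density of its absolutely continuous part with respect to $\nu$ lies in $V(s)$ for $\nu$-almost every $s$.

Put $W(s)=\{v_y:v\in V(s)\}\subset\mathbb R^l$ and $J(z)=D_xh(x^0,z)$. Our condition on the distribution is

$$\operatorname{range}J(\xi^1)\subset W(\zeta(\xi^1))\quad\text{almost surely.}\tag{T}$$

Only the projection of $V$ appears in (T). The direction $(Jd,0)$ need not belong to $V$.

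**Lemma 2**

1. *If $h(x^0,\xi^1)$ has a conditional density given $\eta(\xi^1)$, then $W=\mathbb R^l$ $\nu$-almost everywhere. For $k=0$ the hypothesis just means that $h(x^0,\xi^1)$ has a density.*
2. *If $\xi^1$ has a density and $\zeta$ is locally Lipschitz on an open set containing $Z$, then $W(\zeta(\xi^1))\supset\operatorname{range}D_zh(x^0,\xi^1)$ almost surely.*

**Proof.** Let $g$ be the function in V.2. In case 1, Rademacher's theorem for $g(\cdot,w)$ shows that the partial derivatives of $g$ in $y$ exist $\nu$-almost everywhere.

In case 2, both $\zeta$ and $g\circ\zeta$ are differentiable at almost every $z$. Since $g$ is Lipschitz, it then has a derivative at $\zeta(z)$ in every direction in the range of $D\zeta(z)$. In both cases V.2 gives the assertion. □

For instance, (T) holds with $\eta(z)=z$ if $\xi^1$ has a density and $h(x,z)=z-Ax$.

The next lemma is the main step.

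**Lemma 3** *Let A.1–A.3 hold. For every $s\in S$ outside a $\nu$-null set there is a concave, positively homogeneous function $\Phi'_s$ on $\mathbb R^n\times W(s)$ such that*

$$\Phi(x^0+td,y_t,s)=\psi(s)+t\,\Phi'_s(d,b)+o(t),\qquad t\downarrow0,\tag{5}$$

*whenever $b\in W(s)$, $y_t\in\mathcal Y$ and $y_t=s_y+tb+o(t)$. If $c$ depends on $u$ only, then $\Phi'_s$ is linear.*

**Proof.** Fix $R$. For each $j\in\mathbb N$, split $U^R$ into finitely many nonempty *cells* $B$ such that $[c_u-c_{u'}]_R\le1/j$ for $u,u'\in B$. Choose $u_B\in B$.

Define the excess $e(u,s')=c(x^0,u,s')-\psi(s')$, which is nonnegative for $u\in K(s'_y)$. For $s\in\mathbb R^{l+k}$ put

$$g_B(s)=\min\Big\{1,\ \inf\{e(u,s')+|s-s'|:\ s'\in S_R,\ u\in B\cap K(s'_y)\}\Big\}.$$

The function $g_B$ is nonnegative and 1-Lipschitz.

Extend $\psi$ and the functions $c(x^0,u_B,\cdot)$ from $S_R$ to Lipschitz functions on $\mathbb R^{l+k}$. Together with the $g_B$, these form a countable family. By V.1, all of them are differentiable along $V(s)$ outside one null set. Fix $s\in S_R$ outside this set. Fix also $d$, $b$, $y_t$, and $v\in V(s)$ with $v_y=b$.

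Call a cell $B$ *active* if $g_B(s)=0$. Each partition has an active cell, since some cell contains a minimizing sequence for $\psi(s)$. If $B$ is active, then $s$ minimizes $g_B$, so $g_B(s+tv)=o(t)$. Hence there are $s_t\in S_R$ and $u_t\in B\cap K((s_t)_y)$ with

$$s_t=s+tv+o(t),\qquad e(u_t,s_t)=o(t).\tag{6}$$

For any family $s_t\in S_R$ with $s_t=s+tv+o(t)$, we have the identity

$$c(x^0+td,u,s)-\psi(s)=e(u,s_t)+t\,\delta_t(u),\tag{7}$$

where

$$\delta_t(u)=\frac{c(x^0+td,u,s)-c(x^0,u,s_t)+\psi(s_t)-\psi(s)}t .$$

By A.1 and the choice of $s$, $\delta_t(u_B)$ converges to the linear form

$$\ell_B(d,v)=\nabla_xc(x^0,u_B,s)\cdot d+D\psi(s)v-D_sc(x^0,u_B,s)v,$$

where $D$ denotes the derivative along $V(s)$. By the definition of the cells,

$$\sup_{u\in B}|\delta_t(u)-\ell_B(d,v)|\le\frac{|d|+|v|}j+o(1).\tag{8}$$

Let $\Delta_t=[\Phi(x^0+td,y_t,s)-\psi(s)]/t$. By A.2, replacing $y_t$ with $(s_t)_y$ changes $\Delta_t$ by $o(1)$. Let $m_j(d,v)$ be the minimum of $\ell_B(d,v)$ over the active cells of the $j$-th partition. Applying (6)–(8) to each active cell gives

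$$\limsup_{t\downarrow0}\Delta_t\le m_j(d,v)+(|d|+|v|)/j .$$

For the reverse estimate, fix one family $s_t$ as above; it exists by (6). Choose $u_t\in U^R\cap K((s_t)_y)$ with

$$c(x^0+td,u_t,s)\le\Phi(x^0+td,(s_t)_y,s)+t^2=\psi(s)+O(t).$$

By (7) and (8), $0\le e(u_t,s_t)=O(t)$. So the cell $B$ containing $u_t$ satisfies $g_B(s)=O(t)$. The partition is finite, so this cell is active for all small $t$. Since $e(u_t,s_t)\ge0$, relations (7) and (8) now give

$$\liminf_{t\downarrow0}\Delta_t\ge m_j(d,v)-(|d|+|v|)/j .$$

Letting $j\to\infty$, we see that $\Delta_t$ converges and that its limit is $\lim_jm_j(d,v)$. This applies to every $(d,v)$, since $y_t=(s_t)_y$ is an admissible choice. The limit is concave and positively homogeneous in $(d,v)$. It depends on $v$ only through $b$, because $\Delta_t$ does not involve $v$.

If $c$ depends on $u$ only, we can use a single cell for every $j$, and the limit is linear. □

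We call $\lambda\in\mathbb R^l$ a *multiplier of* $u\in U^*(s)$ if $\lambda\ge0$, $\lambda\cdot(f(u)-s_y)=0$, and the Lagrangian $L=c(x^0,\cdot,s)+\lambda\cdot f$ satisfies

$$L(u')\ge L(u)-o(|u'-u|)\qquad\text{as }u'\to u\text{ in }U.$$

For differentiable data and convex $U$, these are the usual Kuhn–Tucker conditions.

**Lemma 4** *Let A.1–A.3 and A.5 hold. For every $s\in S$ outside a $\nu$-null set there are vectors $\lambda(u,s)\in W(s)$, $u\in U^*(s)$, such that*

$$\Phi'_s(d,b)=\min_{u\in U^*(s)}\{\nabla_xc(x^0,u,s)\cdot d-\lambda(u,s)\cdot b\}.\tag{9}$$

*If $W(s)=\mathbb R^l$, then each $\lambda(u,s)$ is a multiplier of $u$.*

**Proof.** By A.5 we may take for $U^R$ the compact set $U\cap\{|u|\le r\}$, for any large integer $r$. We exclude the null sets of the preceding proof for all these choices and keep its notation.

Let $u\in U^R$, and let $B_j$ be its cell in the $j$-th partition. By (8), $\delta_t(u)$ converges to the linear form $\ell_u=\lim_j\ell_{B_j}$. Moreover,

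$$|\ell_u(d,v)-\ell_{u'}(d,v)|\le[c_u-c_{u'}]_R\,(|d|+|v|).$$

A cell that meets $U^*(s)$ is active. Conversely, let $B$ be active. Then there are $s_i\to s$ and $u_i\in B\cap K((s_i)_y)$ with $e(u_i,s_i)\to0$. Any cluster point of $(u_i)$ lies in $\overline B\cap U^*(s)$. Therefore

$$\Phi'_s(d,v_y)=\lim_jm_j(d,v)=\min\{\ell_u(d,v):u\in U^*(s)\cap U^R\}.$$

This holds for all large $r$, so the minimum may be taken over $U^*(s)$.

If $v_y=0$, apply this formula to $(0,v)$ and $(0,-v)$. It gives $\ell_u(0,v)=0$ for every $u\in U^*(s)$. Hence $\ell_u(0,v)=-\lambda(u,s)\cdot v_y$ for some $\lambda(u,s)\in W(s)$. Also $\ell_u(d,0)=\nabla_xc(x^0,u,s)\cdot d$. This proves (9).

Now let $W(s)=\mathbb R^l$, $u\in U^*(s)$ and $\lambda=\lambda(u,s)$. We claim that

$$c(x^0,u',s)\ge\psi(s)-\lambda\cdot(y'-s_y)-o(|y'-s_y|)\tag{10}$$

as $(u',y')\to(u,s_y)$ with $u'\in K(y')$. For $y'=s_y$ this is optimality. Otherwise it suffices to consider sequences $(u_i,y_i)$ with $t_i=|y_i-s_y|>0$ and $(y_i-s_y)/t_i\to v_y$ for some $v\in V(s)$. Take $s_t$ as in (6). Since $\mathcal Y$ is open, A.2 gives

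$$c(x^0,u_i,s_{t_i})\ge\Phi(x^0,y_i,s_{t_i})=\psi(s_{t_i})+o(t_i).$$

For $d=0$ we have $\delta_{t_i}(u_i)\to-\lambda\cdot v_y$, because $[c_{u_i}-c_u]_R\to0$. So (10) follows from (7).

In (10), take $u'=u$ and increase one coordinate of $s_y$. This gives $\lambda\ge0$. Decreasing a coordinate whose constraint is inactive gives complementarity. Finally, the choice $y'=s_y+f(u')-f(u)$ gives the inequality for the Lagrangian. □

The last lemma is needed for the necessity of (T).

**Lemma 5** *Let $C\subset\mathbb R^{l+k}$ be compact. Let $\alpha$ be a bounded continuous vector field on $\mathbb R^{l+k}$ with $\alpha(s)\perp V(s)$ for $s\in C$. For every $\varepsilon>0$ there are $g\in C_c^\infty$ and $\tau\in C_c$, $0\le\tau\le1$, such that*

$$\|g\|_\infty\le\varepsilon,\qquad\|\nabla g-\tau\alpha\|_\infty\le\varepsilon,\qquad\int_C(1-\tau)\,d\nu\le\varepsilon .$$

**Proof.** The triples $(g,\nabla g-\tau\alpha,\int_C(1-\tau)\,d\nu)$ form a convex subset of $C_0\times C_0^{\,l+k}\times\mathbb R$. Suppose that its closure does not contain zero. By separation there are a finite signed measure $\mu$, a finite vector measure $\mathbf m$ and $a\in\mathbb R$ such that

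$$\int g\,d\mu+\int(\nabla g-\tau\alpha)\cdot d\mathbf m+a\int_C(1-\tau)\,d\nu\ge1$$

for all admissible $g,\tau$. Since $g$ ranges over a linear space, the terms containing $g$ sum to zero. Thus $\operatorname{div}\mathbf m=\mu$.

Choose a Borel set $C'\subset C$ with $\nu(C\setminus C')=0$ that is null for the singular part of $\mathbf m$ with respect to $\nu$. By V.3, $\int_{C'}\alpha\cdot d\mathbf m=0$. Letting $\tau\to1_{C'}$ in $L^1(\nu+|\mathbf m|)$ gives $0\ge1$, a contradiction. □

## 4 Main Results

### 4.1 Existence of Derivatives

**Theorem 1** *If A.1–A.3 and (T) hold, then there is a concave, positively homogeneous function $G'(x^0;\cdot)$ such that*

$$G(x^0+d)=G(x^0)+G'(x^0;d)+o(|d|).\tag{11}$$

*Moreover, $G$ is Fréchet differentiable at $x^0$ in each of the following cases:*

1. *$c$ depends on $u$ only;*
2. *A.4 holds;*
3. *A.5 holds and the inner problem at $x^0$ almost surely has a unique solution;*
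4. *$x^0$ is a local minimizer of $G$.*

**Proof.** By (T), for almost every $z$ and all $d$ we can apply Lemma 3 with $s=\zeta(z)$ and $y_t=h(x^0+td,z)$. By (4), $Q(\cdot,z)$ has the directional derivative

$$Q'(x^0,z;d)=\nabla_xh_0(x^0,z)\cdot d+\Phi'_{\zeta(z)}(d,J(z)d),\tag{12}$$

which is concave in $d$. By A.1 and dominated convergence, $G$ has the directional derivative $G'(x^0;d)=EQ'(x^0,\xi^1;d)$. Since $G$ is Lipschitz on $N$, its difference quotients converge uniformly on the unit sphere. This proves (11).

It remains to show that $G'(x^0;\cdot)$ is linear in the four cases. Cases 1 and 3 follow from Lemmas 3 and 4.

In case 2, $\Phi(\cdot,\cdot,s)$ is finite and convex on the open set $N\times\mathcal Y$. The function $\Phi'_s$ is a restriction of its directional derivative. It is therefore convex as well as concave, hence linear.

In case 4, $G'(x^0;\cdot)\ge0$, while concavity gives $G'(x^0;d)+G'(x^0;-d)\le0$. Hence $G'(x^0;\cdot)=0$. □

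### 4.2 Form of the Derivatives

In the convex case, the Kuhn–Tucker vectors of the inner problem are the vectors $\lambda$ with $-\lambda\in\partial_y\Phi(x^0,s_y,s)$ [12, Theorem 29.1]. They exist because $\mathcal Y$ is open.

**Theorem 2** *Let A.1–A.3 hold.*

1. *If A.4 and (T) hold, then for any choice of Kuhn–Tucker vectors $\lambda(z)$,*

$$\nabla G(x^0)=E\big[\nabla_xh_0(x^0,\xi^1)+\nabla_x\Phi(x^0,h(x^0,\xi^1),\zeta(\xi^1))-J(\xi^1)^{\top}\lambda(\xi^1)\big].\tag{13}$$

*The partial gradient $\nabla_x\Phi$ exists almost surely. It equals $\nabla_xc(x^0,u,\zeta(\xi^1))$ for every inner solution $u$, and it is zero if $c$ does not depend on $x$.*

2. *If A.5 holds and $W=\mathbb R^l$ $\nu$-almost everywhere, then for almost every $z$ each inner solution $u\in U^*(\zeta(z))$ has a multiplier $\lambda(u,\zeta(z))$. These multipliers can be chosen so that, with*

$$\gamma(u,z)=\nabla_xh_0(x^0,z)+\nabla_xc(x^0,u,\zeta(z))-J(z)^{\top}\lambda(u,\zeta(z)),$$

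*we have, for all $d$,*

$$G'(x^0;d)=E\min_{u\in U^*(\zeta(\xi^1))}\gamma(u,\xi^1)\cdot d.\tag{14}$$

*The function $G$ is differentiable at $x^0$ if and only if, almost surely, $\gamma(u,\xi^1)$ is the same for all inner solutions $u$. Its gradient is then the expectation of this vector.*

**Proof.** In part 1, $\Phi'_s$ is linear for almost every $s$. In particular $\nabla_x\Phi$ exists. The subgradient inequality gives $\Phi'_s(0,b)\ge-\lambda\cdot b$ on $W(s)$, and linearity forces equality. If $u\in U^*(s)$, then $\Phi(\cdot,s_y,s)\le c(\cdot,u,s)$ with equality at $x^0$, so the two gradients agree. Now (13) follows from (12).

In part 2, formula (14) follows from (12) and Lemma 4. Moreover,

$$Q'(x^0,z;d)+Q'(x^0,z;-d)=\min_u\gamma(u,z)\cdot d-\max_u\gamma(u,z)\cdot d\le0 .$$

If $G$ is differentiable, this quantity has mean zero. It then vanishes almost surely for each coordinate vector $d$, so $\gamma$ does not depend on $u$. The converse is immediate from (14). □

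**Remark 2** These results contain [10, Theorem 5]. In its setting $k=0$ and $c$ depends on $u$ only. Assumptions A.1 and A.2 follow from the Lipschitz estimates in [10], and (T) follows from Lemma 2. For the convex part, $K$ is assumed there to be nonempty on the $\varepsilon$-neighbourhood of the convex hull of the right-hand sides. We take the open $\varepsilon/2$-neighbourhood as $\mathcal Y$. Then (13) is the formula of [10], up to the sign convention for $\lambda$. The linear equality constraints allowed in [10] are covered too, since Lemma 3 does not use the form (3) and the convex argument needs only a convex graph of $K$.

### 4.3 Necessity of the Tangency Condition

**Theorem 3** *Let $\xi^1$, $h$ and $\eta$ be given. Suppose that*

1. *$h$ is Borel in $z$, differentiable in $x$ at $x^0$, and Lipschitz on $N$ with an integrable constant;*
2. *$J=\bar J\circ\zeta$ for a Borel map $\bar J$ (this is automatic if $\eta(z)=z$ or if $J$ is constant);*
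3. *(T) fails.*

*Then there are data $h_0,U,f,f_0$ satisfying A.1–A.3 and A.5 such that every inner problem has a unique solution and some one-sided partial derivative of $G$ at $x^0$ does not exist.*

**Proof.** There is a coordinate vector $d$ such that the component $a(s)$ of $\bar J(s)d$ orthogonal to $W(s)$ is nonzero on a set of positive measure. By Lusin's theorem, this set contains a compact set $C$ with $\nu(C)>0$ on which $\alpha=(a/|a|,0)$ is continuous. Extend $\alpha$ continuously, with values in the unit ball of $\mathbb R^l\times\{0\}$.

Put $b=(\bar Jd,0)\in L^1(\nu)$. Then $\alpha\perp V$ on $C$, and

$$\vartheta:=\int_C\alpha\cdot b\,d\nu=\int_C|a|\,d\nu>0 .$$

For a bounded Lipschitz function $F$ on $\mathbb R^{l+k}$ write

$$D_t(F)=t^{-1}E\big[F(h(x^0+td,\xi^1),\eta(\xi^1))-F(\zeta(\xi^1))\big].$$

*Construction.* We define $F_j\in C_c^\infty$, continuous functions $\sigma_j$ with values in $[0,1]$, and numbers $t_j\downarrow0$. Start with $F_0=\sigma_0=0$ and $t_0=1$. Let $\omega_j=1$ for odd $j$ and $\omega_j=0$ for even $j$. Put

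$$\theta_j=(1-j\operatorname{dist}(\cdot,C))_+\,(\omega_j-\sigma_{j-1}).$$

Choose $\tilde\theta_j\in C_c^\infty$ with $|\tilde\theta_j|\le1$ and $|\tilde\theta_j-\theta_j|\le2^{-j-1}$. Take $g_j,\tau_j$ from Lemma 5 and set

$$F_j=F_{j-1}+\tilde\theta_jg_j,\qquad\sigma_j=\sigma_{j-1}+\tau_j\theta_j .$$

At each point $\sigma_j$ is a convex combination of $\sigma_{j-1}$ and $\omega_j$, so it stays in $[0,1]$. We have

$$\nabla(\tilde\theta_jg_j)-\tau_j\theta_j\alpha=g_j\nabla\tilde\theta_j+\tilde\theta_j(\nabla g_j-\tau_j\alpha)+(\tilde\theta_j-\theta_j)\tau_j\alpha .$$

Hence a small enough $\varepsilon$ in Lemma 5 ensures

$$|\nabla(F_j-F_{j-1})-(\sigma_j-\sigma_{j-1})\alpha|\le2^{-j},\tag{15}$$

$$|F_j-F_{j-1}|\le2^{-j}t_{j-1},\qquad\int_C(1-\tau_j)\,d\nu\le2^{-j}.\tag{16}$$

By dominated convergence, $D_t(F_j)\to\Lambda_j:=\int\nabla F_j\cdot b\,d\nu$ as $t\downarrow0$. Choose $t_j<t_{j-1}/2$ with $|D_{t_j}(F_j)-\Lambda_j|\le2^{-j}$.

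*The limit.* By (15) and (16), $F_j$ converges to a bounded 2-Lipschitz function $F$, and $|F-F_j|\le2^{-j}t_j$. Therefore

$$|D_{t_j}(F)-\Lambda_j|\le3\cdot2^{-j}.$$

The $w$-component of $\alpha$ is zero, so (15) also shows that $\nabla_wF_j$ converges uniformly. Thus $\nabla_wF$ exists and is continuous on $\mathbb R^{l+k}$.

On $C$ we have $|\sigma_j-\omega_j|\le1-\tau_j$, which tends to zero $\nu$-almost everywhere by (16). At each point outside $C$, the sequence $\sigma_j$ is eventually constant. Hence $(-1)^{j+1}(\sigma_j-\sigma_{j-1})\to1_C$ $\nu$-almost everywhere. By (15) and dominated convergence, $|\Lambda_j-\Lambda_{j-1}|\to\vartheta$. So $D_t(F)$ has no limit as $t\downarrow0$.

*The program.* Take $U=\mathcal Y=\mathbb R^l$, $f(u)=u$, and

$$f_0=F(u,\eta(z))-3\sum_{i=1}^lu_i,\qquad h_0=3\sum_{i=1}^lh_i .$$

The cost is strictly decreasing in each $u_i$, so its unique minimizer over $K(y)$ is $u=y$. Consequently $Q(x,z)=F(h(x,z),\eta(z))$, and A.1 and A.2 hold. With $U^R=\{|u|\le R\}$, type 1 of Lemma 1 gives A.3 and A.5. The difference quotients of $G$ in the direction $d$ are $D_t(F)$, which do not converge. □

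Thus, under hypotheses 1 and 2 of Theorem 3, **condition (T) holds if and only if $G$ is directionally differentiable at $x^0$ for every program satisfying A.1–A.3 with the given $\xi^1$, $h$ and $\eta$.**

### 4.4 Right-Hand Sides with a Marginal Density

We now keep only the density assumption of [10]. The factor $\eta(\xi^1)$ may be coupled to the right-hand side in any way.

**Theorem 4** *Let A.1–A.3 hold, and let $h(x^0,\xi^1)$ have a density.*

1. *If $k=0$, then $W=\mathbb R^l$ $\nu$-almost everywhere, so (T) holds and Theorems 1 and 2 apply.*
2. *If $k=1$ and A.4 holds, then the Kuhn–Tucker vector is almost surely unique, $G$ is Fréchet differentiable at $x^0$, and (13) holds.*

**Proof.** Part 1 is Lemma 2.

For part 2, it suffices to show that for almost every $s$ the convex function $\Phi(\cdot,\cdot,s)$ has all partial derivatives at $(x^0,s_y)$. It is then differentiable there [12, Theorem 25.2], and the assertions follow from (4) and dominated convergence. Fix $R$ and use the cells from the proof of Lemma 3.

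*Derivatives in $x$.* For $s\in S_R$, convexity and comparison with a minimizing sequence give

$$0\le\Phi(x^0+d,s_y,s)+\Phi(x^0-d,s_y,s)-2\psi(s)\le\sup_{u\in U^R}\big[c(x^0+d,u,s)+c(x^0-d,u,s)-2c(x^0,u,s)\big].$$

For every $j$, the right side is at most $2|d|/j+o(|d|)$. So the partial derivatives in $x$ exist.

*Derivatives in $y$.* Consider the first coordinate; the others are treated in the same way. Let $\mathcal B$ be the set of $s\in S_R$ at which $\partial\Phi/\partial y_1(x^0,s_y,s)$ does not exist. It is relatively Borel in $S$. So $\{s_y:s\in\mathcal B\}=h(x^0,\zeta^{-1}(\mathcal B))$ is analytic, hence Lebesgue measurable. By Fubini's theorem and the density assumption, it suffices to show that this set meets every line parallel to the first axis in a set of length zero.

Fix such a line and rationals $a<b$. Let $\mathcal B'$ consist of those $s\in\mathcal B$ for which $s_y$ is on the line, the left derivative is at most $a$, and the right derivative is at least $b$. Describe $s\in\mathcal B'$ by the pair $(t,w)\in\mathbb R^2$, where $t$ is the first coordinate of $s_y$ and $w=s_w$.

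For $s,s'\in\mathcal B'$, adding two subgradient inequalities gives

$$(b-a)|t-t'|\le\big[\Phi(x^0,s_y,s')-\psi(s)\big]+\big[\Phi(x^0,s'_y,s)-\psi(s')\big].$$

Assign to each $s$ a cell of the $j$-th partition that contains a minimizing sequence for $\psi(s)$. Suppose that $s$ and $s'$ receive the same cell $B$. Inserting the two minimizing sequences bounds the right side by

$$\sup_{u,u'\in B}\big[c(x^0,u,s')-c(x^0,u,s)+c(x^0,u',s)-c(x^0,u',s')\big]\le\frac{|t-t'|+|w-w'|}j .$$

Hence, for every $\delta>0$, the set $\mathcal B'$ is a finite union of sets on which $|t-t'|\le\delta|w-w'|$.

Take one of these sets for $\delta=1$. It is the graph $t=\phi(w)$, over a set $A\subset[-R,R]$, of a 1-Lipschitz function $\phi:\mathbb R\to\mathbb R$. For any $\delta$, the set $A$ splits into finitely many parts on which $\phi$ is $\delta$-Lipschitz. Each part has only countably many isolated points. So $|\phi'|\le\delta$ on $A$ outside a null set, and $\phi(A)$ has outer measure at most $2R\delta$. Thus $\phi(A)$ is null. A countable union over these graphs and over $a,b$ completes the proof. □

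Neither bound on $k$ can be raised.

**Proposition 1** *There are programs of each of the following two kinds that satisfy A.1–A.3 and A.5, with $n=l=1$, $x^0=0$ and $h(0,\xi^1)$ uniform on $[0,1]$.*

1. *$k=1$, the function $c$ is affine in $s$, the inner solution at $x^0$ is almost surely unique, and $G(x)\ge G(0)+|x|/256$ near $0$.*
2. *$k=2$, A.4 holds, the function $c$ is of class $C^{1,\beta}$ in $s$ for a prescribed $\beta\in(0,1)$, and $G(x)=G(0)+|x|$.*

**Proof.** Both programs have the same form. Let $\xi^1=(Y,w(Y))$, where $Y$ is uniform on $[0,1)$ and $w$ is a bounded Borel map into $\mathbb R^k$. For $z=(y,w)$ and $|x|\le1$, put $\eta(z)=w$, $h=y+x$ and $h_0=2h$.

Let $\xi^2=q(w(Y))+\varepsilon$, where $q$ is of class $C^1$ and $\varepsilon$ is centred and independent of $Y$. For a compact set $D$, put

$$u=(u_1,u_2,p)\in U=[-3,3]\times D,\qquad f(u)=u_1,\qquad f_0=|u_1-u_2|-2u_1+\xi^2\cdot p .$$

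Take $\mathcal Y=(-3,3)$. The constraint is always active, so

$$Q(x,z)=\min_{(u_2,p)\in D}\{|y+x-u_2|+q(w)\cdot p\}.$$

Assumptions A.1–A.3 and A.5 hold, by this formula and Lemma 1. Assumption A.4 holds if $D$ is convex.

*Part 1.* Put

$$w(y)=\sum_{j\ge1}4^{-j}(-1)^{\lfloor16^jy\rfloor},\qquad q(w)=(1,-2w),$$

and let $D$ be the closure of $\{(y,w(y)^2,w(y)):0\le y<1\}$. For $z=(y,w(y))$, the minimizer at $x=0$ is unique and

$$Q(x,z)-Q(0,z)=\inf_{0\le y'<1}\{|y+x-y'|+(w(y')-w(y))^2\}\ge0 .$$

If the $j$-th signs in $w(y)$ and $w(y')$ differ, then $|w(y)-w(y')|\ge4^{-j}$, as one sees from the first differing sign.

Let $\delta=16^{-j}$, $j\ge1$, and $\delta/16<x\le\delta$. With probability $x/(4\delta)\ge1/64$, the point $y$ lies between $x/4$ and $x/2$ to the left of a multiple $a$ of $\delta$. In that event, every $y'$ with $|y+x-y'|<x/4$ lies in $(a,a+\delta)$. Its $j$-th sign is therefore opposite to that of $y$, so $(w(y')-w(y))^2\ge\delta$. The infimum is thus at least $x/4$, and $G(x)-G(0)\ge x/256$. The case $x<0$ is symmetric.

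*Part 2.* We construct $w$, $q$ and a bounded map $p$ such that

$$q(w(y))\cdot(p(y')-p(y))\ge|y'-y|\qquad\text{for all }y,y'\in[0,1).\tag{17}$$

This suffices. Indeed, let $D$ be the closed convex hull of the points $(y',p(y'))$. Then $q(w(y))\cdot(p-p(y))\ge|u_2-y|$ on $D$. By the triangle inequality, $Q(x,z)=|x|+q(w(y))\cdot p(y)$.

Choose $\sigma\in(0,1/2)$ with $r=\sigma^{1+\beta}>1/4$, and put $\rho=1/(4r)<1$. Identify the four digits in base 4 with the vectors of $\{-1,1\}^2$, and let $\gamma_j$ be the $j$-th digit of $y$. For an integer $M$, let $\iota_j$ embed $\mathbb R^2$ as block number $j\bmod M$ of $\mathbb R^{2M}$. Define

$$w(y)=\sum_j\sigma^j\gamma_j,\qquad\tilde q(y)=\sum_jr^j\iota_j\gamma_j,\qquad\tilde p(y)=\sum_i\rho^i\iota_i\gamma_i,\qquad p_0(y)={\sum_{j<i}}'\rho^ir^j\,\gamma_i\cdot\gamma_j .$$

A prime on a sum restricts it to $i\equiv j\pmod M$.

Suppose that the digits of $y$ and $y'$ first differ at place $\mu$. Then

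$$|w(y)-w(y')|\ge2\sigma^\mu\frac{1-2\sigma}{1-\sigma},\qquad|\tilde q(y)-\tilde q(y')|\le\frac{2\sqrt2\,r^\mu}{1-r}.$$

So $|\tilde q(y)-\tilde q(y')|\le\text{const}\cdot|w(y)-w(y')|^{1+\beta}$. Whitney's extension theorem, applied with zero first derivatives [15, Chapter VI], gives a map $q_0\in C^{1,\beta}(\mathbb R^2;\mathbb R^{2M})$ with $\tilde q=q_0\circ w$.

Put $q=(1,-q_0)$ and $p=4(p_0,\tilde p)$. One quarter of the left side of (17) equals

$$\sum_i4^{-i}(\gamma_i-\gamma'_i)\cdot\gamma_i+{\sum_{j<i}}'\rho^ir^j\,\gamma'_i\cdot(\gamma'_j-\gamma_j)+{\sum_{j>i}}'\rho^ir^j\,(\gamma_i-\gamma'_i)\cdot\gamma_j .$$

The first sum has nonnegative terms and is at least $2\cdot4^{-\mu}$. In the other two sums, only terms with $\min(i,j)\ge\mu$ are nonzero. Together they are at most

$$\frac{16}3\,4^{-\mu}\Big(\frac{\rho^M}{1-\rho^M}+\frac{r^M}{1-r^M}\Big)$$

in absolute value. Choose $M$ so large that this is at most $4^{-\mu}$. The left side of (17) is then at least $4^{1-\mu}\ge|y-y'|$. □

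### 4.5 Multistage Programs

Let $\xi^0,\dots,\xi^H$ be a Markov chain with Borel state sets $Z_t$ in Euclidean spaces and transition kernels $\kappa_t$. Put $G_{H+1}=0$ and, for $t=H,\dots,1$,

$$Q_t(x,z)=\inf\{g_t(u)+G_{t+1}(u,z):u\in U_t,\ f_t(u)\le h_t(x,z)\},$$

$$G_t(x,z')=\int Q_t(x,z)\,\kappa_t(dz|z').$$

Here $x$ ranges over an open convex set $O_t$, and $O_t\supset U_{t-1}$ for $t\ge2$.

**Corollary 1** *Suppose that for every $t$*

1. *$U_t$ is compact and convex, and $g_t$ and the components of $f_t$ are continuous and convex on $U_t$;*
2. *$h_t$ is of class $C^1$ and concave in $x$, and on $O_t\times Z_t$ the matrix $D_xh_t$ is bounded and $D_zh_t$ has full row rank;*
3. *there is $\varepsilon>0$ such that, for all $(x,z)\in O_t\times Z_t$, some $u\in U_t$ satisfies $f_t(u)+\varepsilon\mathbf 1\le h_t(x,z)$;*
4. *the measures $\kappa_t(\cdot|z')$ have densities and are Lipschitz in $z'$ for the total variation norm.*

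*Then $G_t(\cdot,z')$ is convex and continuously differentiable on $O_t$ for every $t$ and every $z'\in Z_{t-1}$.*

**Proof.** We show by backward induction that $Q_t$ is bounded, Borel in $z$, convex in $x$, and Lipschitz in $x$ uniformly in $z$.

Take $\eta(z)=z$. By the induction hypothesis, the cost $g_t(u)+G_{t+1}(u,z)$ is bounded and convex in $u$. It satisfies A.3 by Lemma 1. Let $\mathcal Y$ be the open convex set of all $y$ such that $f_t(u)+\frac\varepsilon2\mathbf 1<y$ for some $u\in U_t$.

On the $\varepsilon/2$-neighbourhood of $\mathcal Y$, the value $\Phi$ is convex and nonincreasing in $y$, and it is uniformly bounded. Hence it is uniformly Lipschitz in $y$ on $\mathcal Y$. This gives the induction claim, together with A.1, A.2 and A.4.

For the law $\kappa_t(\cdot|z')$, Lemma 2 gives (T) at every point of $O_t$. By Theorem 1, $G_t(\cdot,z')$ is differentiable on $O_t$. A differentiable convex function on an open set is continuously differentiable [12, Theorem 25.5]. □

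### 4.6 Discussion

For programs satisfying A.1–A.3, the outer objective function can be differentiated, at least directionally, without independence of the stages. What matters is that each first-order change of the right-hand side is the projection of a direction in the decomposability bundle of the state. When the state determines $J$, this condition is exact for the whole class.

The restrictions in the statements have definite roles. Example 1 shows that total boundedness in A.3 cannot be replaced by boundedness. Example 2 shows that the concave derivative in Theorem 1 need not be linear. Within the convex subclass, (T) is sufficient, but we do not claim that it is necessary. For that subclass, Theorem 4 and Proposition 1 determine how many additional factors a marginal density can tolerate under A.1–A.3.
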